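# On the Decidability of Bandit Learning for Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *which* reward classes are bandit-learnable, and *how*, when the class is semialgebraic, that is, described by finitely many polynomial inequalities. We assume neither continuity nor compactness. For general classes, no combinatorial dimension characterizes noise-free learnability (Brukhim et al., 2025), and learnability can be independent of ZFC (Hanneke and Yang, 2023).

For the question of "which", we show that a semialgebraic class is learnable from exact rewards if and only if, in every version space, actions that are near-optimal or *informative* can be sampled with uniformly positive probability. An action is informative if its reward lowers the dimension of the version space. We also give an algorithm that reads the formula defining a class and decides whether the class is learnable, with or without noise.

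For the question of "how", we show that one principle, grid search, always suffices. In particular, every learnable semialgebraic class is learnable with $\mathrm{poly}(1/\epsilon)$ queries. Without noise, a class with $p$ parameters needs no randomness and at most $p+1$ batches of queries. In contrast, the exact query complexity is uncomputable. Our main tool is a polynomial bound on covering numbers of semialgebraic families.

## 1 Introduction

Many hypothesis classes have finitely many real parameters and are evaluated by arithmetic operations and comparisons. Examples are polynomials of bounded degree, decision trees of bounded size, and ReLU or threshold networks with a fixed architecture. Such classes are *semialgebraic*. In PAC classification they are always learnable, because their VC dimension is finite (Goldberg and Jerrum, 1995).

Bandit learning behaves differently. The class of point indicators on $[0,1]$ is semialgebraic, yet no finite number of queries finds the best action. Now add one action whose reward encodes the location of the point. The class becomes learnable from one exact query, and it remains unlearnable under Gaussian noise.

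Brukhim, Pacchiano, Dudík and Schapire (2025) use such *informative actions* to rule out a combinatorial dimension for bandits, to prove computational hardness, and to separate noise-free from noisy learning. As the example shows, informative actions appear in classes with very short descriptions. This suggests the following question:

> *For classes given by a formula, are informative actions the only advantage of exact rewards, and can learnability be read off the formula?*

We answer both parts affirmatively. Under noise, learnability is governed by the generalized maximin volume of Hanneke and Wang (2024), which measures how easily a near-optimal action can be sampled. We show that noise-free learnability is governed by the same quantity, once informative actions also count as successes and we take the worst case over version spaces (Theorem 6). Both conditions can be decided by an algorithm (Theorem 10).

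We then turn to rates. For a general learnable class, the query complexity can grow arbitrarily fast in $1/\epsilon$. We show that a learnable semialgebraic class always has polynomial query complexity, in either noise model (Theorems 6 and 8). The learner queries the image of a grid under a semialgebraic map, and this map can be computed from the formula.

Tarski's decision procedure does not give these results directly. It can test whether a deterministic learner with a *given* number of exact queries exists, whereas learnability quantifies over all budgets and all randomized learners. Indeed, we prove that deciding whether a randomized learner with a given budget exists is impossible (Theorem 11).

### 1.1 Related work

Hanneke and Yang (2023) exhibit a class whose noise-free learnability is independent of ZFC, and they characterize the binary-valued case. Hanneke and Wang (2024, 2026) characterize noisy learnability in the stochastic and adversarial settings. Their characterizations do not cover exact real-valued rewards, and they give neither a decision procedure nor a polynomial rate. Our lower bound adapts their device of guessing the learner's observations. The alternative "optimal or informative" underlies the haystack dimension of Amin, Kearns and Syed (2011), who measure progress by the cardinality of a finite version space. Filmus et al. (2026) use definability over the reals to recover learnability in strategic classification.

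Finite transversals of definable families are studied in model theory (see Andújar Guerrero, 2021). For a single semialgebraic family, the existence of a finite transversal can be decided using the theory of tame pairs (van den Dries and Lewenberg, 1995). The noisy half of our decidability statement could also be obtained that way. The noise-free half needs a bound that is uniform over infinitely many families, and the rates need a quantitative bound.

For these we use separated bases in valued fields (Baur, 1982), which Cubides Kovacsics and Ye (2019) applied to definability of types. The use of wide types follows Hrushovski (2012). To our knowledge, the resulting covering theorem (Theorem 3) and its consequences for bandits are new.

## 2 Query complexity of semialgebraic classes

Let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be a known class and $f\in\mathcal F$ an unknown target. A query $a\in\mathcal A$ returns $f(a)+\xi$, with fresh noise $\xi\sim\mathcal N(0,\sigma^2)$. An action $a$ is *$\epsilon$-optimal* if $f(a)\ge\sup f-\epsilon$.

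The query complexity $\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)$ is the least $d$ such that some randomized learner makes at most $d$ queries and, for every target, outputs an $\epsilon$-optimal action with probability at least $1-\delta$. The class is *learnable at noise level $\sigma$* if this is finite for all $\epsilon,\delta\in(0,1)$.

For $\sigma>0$, learners are measurable functions of a random seed and the history. For $\sigma=0$, we require only that the queries and the output be random variables for each fixed target. The dependence on the observed rewards may be non-measurable.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is, and a family $(X_w)$ is semialgebraic if $\{(w,x):x\in X_w\}$ is. Appendix B lists the standard facts we use.

**Definition 1 (Semialgebraic class).** A class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is *semialgebraic* if $\Theta\subseteq\mathbb R^p$ and $\mathcal A\subseteq\mathbb R^n$ are nonempty semialgebraic sets and $(\theta,a)\mapsto f_\theta(a)$ is semialgebraic.

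We will reduce learning to the following geometric problem.

**Definition 2 (Covering problem).** A *covering problem* consists of semialgebraic sets $W\subseteq\mathbb R^m$ and $\mathcal A\ne\emptyset$, a semialgebraic function $t:W\to[2,\infty)$, and semialgebraic families $X_w,R_{w,a}\subseteq\mathbb R^p$, where $w\in W$ and $a\in\mathcal A$. Its *covering number* $\tau(w)\in\mathbb N\cup\{\infty\}$ is the least number of sets $R_{w,a}$ whose union contains $X_w$.

Write $\mathsf Q_\rho z\ \varphi(z)$ if $\varphi$ holds throughout some closed subinterval of $[0,1]$ of length $\rho$. For a given $w$, a map $g:[0,1]^D\to\mathcal A$ *covers $Y$ at resolution $\rho$* if
$$\forall\theta\in Y\quad \mathsf Q_\rho z_1\cdots \mathsf Q_\rho z_D\quad \theta\in R_{w,g(z)}.$$
This property survives decreasing $\rho$ and adding unused coordinates. Let $G_\rho$ be the set of multiples of $1/\lceil1/\rho\rceil$ in $[0,1]$. Choosing $z_1,\dots,z_D$ from $G_\rho$ one at a time gives
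$$Y\subseteq\bigcup_{z\in G_\rho^D}R_{w,g(z)}.\tag{1}$$

**Theorem 3 (Covering theorem).** *For every covering problem, the following are equivalent.*

*(i) For every real $t_0$, the function $\tau$ is bounded on $\{w:t(w)\le t_0\}$.*

*(ii) There are positive integers $C,D$ and a semialgebraic map $g:W\times[0,1]^D\to\mathcal A$ such that $g(w,\cdot)$ covers $X_w$ at resolution $t(w)^{-C}$ for every $w\in W$.*

*In that case $\tau(w)\le(t(w)^C+2)^D$. Given defining formulas with rational coefficients, an algorithm decides whether (i) holds and, if so, finds $C$, $D$ and $g$.*

The bound resembles a Łojasiewicz inequality, but $\tau$ need not be comparable to any semialgebraic function, as the next section shows. We prove the theorem in Section 6.

## 3 Informative actions characterize noise-free learnability

For a list of observations $u=((a_1,r_1),\dots,(a_j,r_j))$, the *version space* is
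$$V_u=\{\theta\in\Theta: f_\theta(a_i)=r_i\text{ for all }i\le j\}.$$
Let $\mathcal U$ be the set of lists with $0\le j\le p$ and $V_u\neq\emptyset$. By padding lists and recording their lengths, we regard $\mathcal U$ as a semialgebraic set.

**Definition 4 (Informative action).** Given $u\in\mathcal U$, a reward $r$ is *typical* for $a$ if
$$\dim\{\theta\in V_u:f_\theta(a)=r\}=\dim V_u,$$
where $\dim\emptyset=-1$. The action $a$ is *informative* for $\theta\in V_u$ if $f_\theta(a)$ is not typical for $a$. We write $S_{u,\epsilon}(\theta)$ for the set of actions that are informative or $\epsilon$-optimal for $\theta$.

**Definition 5 (Informative maximin volume).** With $\mu$ ranging over Borel probability measures on $\mathcal A$, let
$$\gamma^{\mathrm{info}}_{\mathcal F,\epsilon}=\inf_{u\in\mathcal U}\ \sup_{\mu}\ \inf_{\theta\in V_u}\mu\big(S_{u,\epsilon}(\theta)\big).$$

Uniformity in $u$ matters. Take $\mathcal A=[0,1]\cup\{\star\}$, parameters $0<y\le x\le1/2$, and
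$$f_{x,y}(\star)=y/2,\qquad f_{x,y}(a)=\mathbf 1[a^2\le x\le a].$$
The action $\star$ is informative and reveals $y$. Afterwards no suboptimal action is informative, and the learner must cover $[y,1/2]$ by intervals $[a^2,a]$. This takes about $\log_2\log_2(1/y)$ intervals. The number is finite for every $y$ but unbounded, and $\gamma^{\mathrm{info}}_{\mathcal F,1/2}=0$.

> **Algorithm 1 (Iterated grid search).**
>
> *Input:* $\epsilon\in(0,1/2]$, integers $C,D$, and a map $g:\mathcal U\times(0,1/2]\times[0,1]^D\to\mathcal A$.
>
> Let $u$ be the empty list, let $\rho=\epsilon^C$, and repeat:
>
> 1. Query $g(u,\epsilon,z)$ for all $z\in G_\rho^D$.
> 2. If some query $a$ returned a reward $r$ that is not typical given $u$, append one such pair $(a,r)$ to $u$.
> 3. Otherwise, output the action in this batch with the largest reward.

Each appended pair lowers $\dim V_u$ and keeps the true parameter in $V_u$. The algorithm therefore stops after at most $p+1$ batches.

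**Theorem 6 (Noise-free learnability).** *For a semialgebraic class $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is learnable at noise level $0$.*

*(b) $\gamma^{\mathrm{info}}_{\mathcal F,\epsilon}>0$ for every $\epsilon\in(0,1)$.*

*(c) For some $C$, $D$ and semialgebraic $g$, Algorithm 1 outputs an $\epsilon$-optimal action for every target and every $\epsilon\in(0,1/2]$.*

*In that case $\mathrm{QC}^0_{\epsilon,0}(\mathcal F)\le(p+1)(\epsilon^{-C}+2)^D$ for all $\epsilon\in(0,1/2]$.*

**Proof.** By Fact B.1, the sets $S_{u,\epsilon}(\theta)$ form a semialgebraic family. The same fact shows that an action has finitely many typical rewards, and that their number is at most some $M\ge1$ independent of the action and of $u$.

**(a) implies (b).** Fix $\epsilon$ and a learner that makes exactly $d$ queries and succeeds with probability at least $1/2$. Fix $u\in\mathcal U$.

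For $J=(j_1,\dots,j_i)\in[M]^i$ with $0\le i\le d$, run the learner with seed $\omega$, and answer its $l$-th query with the $j_l$-th smallest typical reward of that query, given $u$. Let $a_J(\omega)$ be its next query, or its output if $i=d$. If a required typical reward does not exist, let $a_J(\omega)$ be a fixed default action. There are $B=\sum_{i=0}^dM^i$ sequences $J$.

Consider a successful run on $\theta\in V_u$. If some reward is not typical, then the first such query is informative and equals some $a_J(\omega)$. Otherwise the output equals some $a_J(\omega)$. Thus, with probability at least $1/2$, some $a_J$ lies in $S_{u,\epsilon}(\theta)$. The law $\mu$ of $a_J$ for a uniformly random $J$ therefore satisfies
$$\mu(S_{u,\epsilon}(\theta))\ge 1/(2B).$$
This bound does not depend on $u$.

It remains to ensure that $a_J$ is measurable. Let $E_{\theta,J}$ be the event that the run on $\theta$ begins with the typical rewards indexed by $J$. This event is measurable, and so is the restriction of $a_J$ to it. Among countable unions of the events $E_{\theta,J}$, choose one, $E_J$, of maximal probability. Redefine $a_J$ as the default action outside $E_J$. Now $a_J$ is measurable, and the bound is unaffected because every $E_{\theta,J}\setminus E_J$ is null.

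**(b) implies (c).** Consider the covering problem
$$W=\mathcal U\times(0,\tfrac12],\quad t(u,\epsilon)=\tfrac1\epsilon,\quad X_{(u,\epsilon)}=V_u,\quad R_{(u,\epsilon),a}=\{\theta\in V_u:a\in S_{u,\epsilon}(\theta)\}.\tag{2}$$
By (b) and Fact B.2, $\sup_u\tau(u,\epsilon)$ is finite for each $\epsilon$. It is nonincreasing in $\epsilon$, so condition (i) of Theorem 3 holds. Take $C,D,g$ from condition (ii).

By (1), every batch contains an action that is informative or $\epsilon$-optimal for the target. The last batch contains no informative action. Its best action is therefore $\epsilon$-optimal.

**(c) implies (a).** The algorithm uses at most $p+1$ batches, each of at most $(\epsilon^{-C}+2)^D$ queries. ∎

**Remark 7.** For a fixed class, Algorithm 1 performs $\mathrm{poly}(1/\epsilon)$ evaluations of fixed semialgebraic functions. This is consistent with the hardness theorem of Brukhim et al. (2025), which concerns a growing sequence of classes. Theorem 6 is also consistent with their result on dimensions, since condition (b) is not a finite shattering condition.

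## 4 Noisy learnability implies a polynomial rate

The generalized maximin volume of Hanneke and Wang (2024) is
$$\gamma_{\mathcal F,\epsilon}=\sup_\mu\inf_{f\in\mathcal F}\mu(\{a:a\text{ is }\epsilon\text{-optimal for }f\}).$$
The equivalence of (a) and (b) below is theirs. The new assertions are (c) and the rate.

**Theorem 8 (Noisy learnability).** *For a semialgebraic class $\mathcal F$ and $\sigma>0$, the following are equivalent.*

*(a) $\mathcal F$ is learnable at noise level $\sigma$.*

*(b) $\gamma_{\mathcal F,\epsilon}>0$ for every $\epsilon\in(0,1)$.*

*(c) There are $C$, $D$ and a semialgebraic $g$ such that, for every $\epsilon\in(0,1/2]$, the set $H_\epsilon=\{g(\epsilon,z):z\in G_{\epsilon^C}^D\}$ contains an $\epsilon$-optimal action for every $f\in\mathcal F$.*

*In that case there is $C'$, depending only on $\mathcal F$, such that for all $\epsilon\le1/2$,*
$$\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)\le(1+\sigma^2)\,\epsilon^{-C'}\log(2/\delta).$$

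**Proof.** Assume (a), and take a $d$-query learner with success probability at least $1/2$. Let $\mathbb P_0$ be the law of its run on the zero function. The likelihood ratio of its run on $f$ has second moment at most $e^{d/\sigma^2}$ under $\mathbb P_0$. By Cauchy–Schwarz, its output under $\mathbb P_0$ is $\epsilon$-optimal for $f$ with probability at least $e^{-d/\sigma^2}/4$. This gives (b).

Assume (b), and consider the covering problem
$$W=(0,\tfrac12],\quad t(\epsilon)=\tfrac1\epsilon,\quad X_\epsilon=\Theta,\quad R_{\epsilon,a}=\{\theta\in\Theta:a\text{ is }\epsilon\text{-optimal for }f_\theta\}.\tag{3}$$
Fact B.2 and monotonicity in $\epsilon$ give condition (i) of Theorem 3. Condition (ii) and (1) then give (c).

Assume (c). Query each action in $H_{\epsilon/2}$ exactly $\lceil32\sigma^2\epsilon^{-2}\log(2|H_{\epsilon/2}|/\delta)\rceil$ times. With probability at least $1-\delta$, all empirical means are accurate to $\epsilon/4$, and the empirically best action is $\epsilon$-optimal. This gives (a) and the rate. ∎

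**Remark 9.** The polynomial rates fail if formulas may use exponentiation. On $\mathcal A=[0,1]$, the class $f_{x,s}(a)=s\cdot\mathbf 1[|a-x|\le e^{-1/s}]$, with $x,s\in(0,1]$, is learnable at every noise level. At $s=2\epsilon$ it contains $e^{\Omega(1/\epsilon)}$ functions with disjoint supports, so it needs $e^{\Omega(1/\epsilon)}$ queries.

## 5 Learnability is decidable, but query complexity is not

In this section, classes are given by formulas with rational coefficients.

**Theorem 10 (Decidability).** *An algorithm decides whether a given semialgebraic class is learnable without noise, and whether it is learnable with Gaussian noise. When the answer is positive, it outputs the $C$, $D$ and $g$ of Theorem 6 or Theorem 8, respectively.*

**Proof.** Formulas for (2) and (3) can be computed from the input by Fact B.1. The proofs of Theorems 6 and 8 show that the two kinds of learnability are equivalent to condition (i) for these two problems. Apply Theorem 3. ∎

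In particular, ZFC proves or refutes the learnability of each such class.

**Theorem 11 (Uncomputability).** *Fix $\sigma\ge0$. No algorithm decides whether $\mathrm{QC}^\sigma_{1/2,1/2}(\mathcal F)=0$, even for binary-valued classes defined by linear inequalities.*

**Proof.** We reduce from the halting problem for two-counter machines. Encode a configuration as a point of $\mathbb R^4$ holding the time, the state and the two counters. Let $T:\mathbb R^4\to\mathbb R^4$ be a piecewise affine map that increments the time and executes one step. Let $x_0$ be the initial configuration and $\mathrm{Halt}$ the set of points in the halting state.

Put $\mathcal A_j=\mathbb R^4\times\{j\}$ and $\mathcal A=\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2$. Let $\mathcal F$ consist of the indicators of the following sets, for $x\in\mathbb R^4$ and $j\in\{1,2\}$:

1. $\mathcal A_0\setminus(\mathrm{Halt}\times\{0\})$ and $\mathcal A_1\cup\mathcal A_2$;
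2. $\mathcal A_j\cup\{(x_0,0)\}$;
3. $(\mathcal A_0\setminus\{(x,0)\})\cup\{(x,1),(x,2)\}$;
4. $((\mathcal A_1\cup\mathcal A_2)\setminus\{(x,j)\})\cup\{(Tx,0)\}$.

The query complexity is zero exactly when some distribution $\mu$ gives each of these sets mass at least $1/2$.

Suppose such a $\mu$ exists. Item 1 forces $\mu(\mathcal A_0)=1/2$ and $\mu(\mathrm{Halt}\times\{0\})=0$. Adding the two constraints in item 2 gives $\mu(x_0,0)\ge1/4$. Items 3 and 4 give
$$\mu(x,0)\le\mu(x,1)+\mu(x,2)\le2\mu(Tx,0).$$
Every $(T^ix_0,0)$ therefore has positive mass, so the machine never halts.

Conversely, suppose the machine never halts. For $i\ge0$, put mass $2^{-i-2}$ on $(T^ix_0,0)$, and mass $2^{-i-3}$ on each of $(T^ix_0,1)$ and $(T^ix_0,2)$. This distribution satisfies all four items. ∎

## 6 Proof of the covering theorem

Condition (ii) implies (i) by (1). For the converse, we construct a first-order sentence $\Psi$ about fields with infinitesimals and prove
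$$\text{(ii) fails}\ \Longrightarrow\ \Psi\text{ holds}\ \Longrightarrow\ \text{(i) fails}.$$
For a real closed field $K\supseteq\mathbb R$, we write $W(K)$, $\mathcal A(K)$, and so on for the sets defined over $K$ by the original formulas. The three lemmas of this section are proved in Appendix A.

**Fields with several scales.** Let $\mathrm T_m$ be the theory of real closed fields $K$ with convex subrings $O_1\subsetneq\dots\subsetneq O_m\subsetneq K$. Here $m\ge1$ is the number of coordinates of $w$. Write $\mathfrak m_i$ for the maximal ideal of $O_i$.

Let $\Gamma=\mathbb R^m$, ordered lexicographically, and let $\pi_k$ be the projection onto the first $k$ coordinates. Any real closed field with a convex valuation $v$ and value group $\Gamma$ becomes a model of $\mathrm T_m$ by setting
$$O_i=\{0\}\cup\{y\neq0:\pi_{m+1-i}(v(y))\ge0\}.\tag{4}$$
One example is the Hahn field $\mathbb R((\Gamma))$. There, $O_1$ consists of the elements bounded by an integer.

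**Lemma 12.** *Two models of $\mathrm T_m$ with a common archimedean real closed subfield satisfy the same sentences with parameters from that subfield. In particular, $\mathrm T_m$ is complete, and hence decidable uniformly in $m$.*

**Obstructions.** By quantifier elimination, membership $\theta\in R_{w,a}$ is determined by the signs of finitely many polynomials. Write them as $\langle c_l(w,a),\phi(\theta)\rangle$, where $\phi(\theta)$ is a vector of $N\ge3$ monomials. Then, for a fixed set $\Sigma$ of sign patterns,
$$\theta\in R_{w,a}\iff\big(\operatorname{sgn}\langle c_l(w,a),\phi(\theta)\rangle\big)_l\in\Sigma.$$
An *obstruction* at $w\in W(K)$ is a function $s:K^N\to\{-1,0,1\}$ with two properties:

- **(O1)** For all $x_1,\dots,x_N\in K^N$, some $\theta\in X_w(K)$ has $\operatorname{sgn}\langle x_i,\phi(\theta)\rangle=s(x_i)$ for all $i$.
- **(O2)** No $a\in\mathcal A(K)$ has $(s(c_l(w,a)))_l\in\Sigma$.

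**Lemma 13.** *If there is an obstruction at $w$, then no finite collection of sets $R_{w,a}$ with $a\in\mathcal A(K)$ covers $X_w(K)$.*

In a model of $\mathrm T_m$, call a set *basic* if it is $\{0\}$, $K$, $cO_i$ or $c\,\mathfrak m_i$ for some $c\in K$ and some $i$. Given linear forms $\lambda_1,\dots,\lambda_N$ on $K^N$ and basic sets $I_{ij}$, define
$$s(x)=\begin{cases}0&\text{if all }\lambda_j(x)=0,\\ 1&\text{if some }j\text{ has }\lambda_j(x)>0\text{ and }\lambda_i(x)/\lambda_j(x)\in I_{ij}\text{ for all }i\ne j,\\-1&\text{otherwise.}\end{cases}\tag{5}$$
Such a function is specified by boundedly many field elements and finitely many discrete choices. The following is therefore a first-order sentence:

> $\Psi$: there are $w\in W$ with $t(w)\in O_1$ and an obstruction at $w$ of the form (5).

The next lemma is the main step. It treats all powers of $t(w)$ as finite, and this is what produces a polynomial bound.

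**Lemma 14.** *Suppose (ii) fails. Then there are real closed fields $\mathbb R\subseteq K\subseteq L$ and points $w\in W(K)$, $\theta\in X_w(L)$ with the following properties. Here $v$ is the valuation on $L$ with ring $\{y:|y|\le t(w)^k\text{ for some }k\in\mathbb N\}$.*

1. *$\theta\notin R_{w,a}(L)$ for every $a\in\mathcal A(K)$.*
2. *$K$ is spherically complete and has value group $\Gamma$.*
3. *$K$ and $L$ have the same residue field.*

**Proof of Theorem 3.**

**If (ii) fails, then $\Psi$ holds.** Take $K,L,w,\theta$ from Lemma 14, and equip $K$ with the rings (4). Then $t(w)\in O_1$. For $x\in K^N$, put
$$s(x)=\operatorname{sgn}\langle x,\phi(\theta)\rangle.$$
Each instance of (O1) is witnessed by $\theta$ in $L$, so it also holds in $K$ by Fact B.1. Property (O2) is item 1 of the lemma. It remains to put $s$ in the form (5).

By Fact B.4, the $K$-span of the coordinates of $\phi(\theta)$ has a basis $b_1,\dots,b_r>0$ such that
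$$v\Big(\sum_jy_jb_j\Big)=\min_jv(y_jb_j)\qquad\text{for all }y_j\in K.\tag{6}$$
The values $v(b_j)$ lie in distinct cosets of $\Gamma$. Indeed, suppose $v(yb_i)=v(b_j)$ with $i\ne j$ and $y\in K$. The residue fields agree, so we can multiply $y$ by a unit to get $v(b_j-yb_i)>v(b_j)$. This contradicts (6).

Write $\langle x,\phi(\theta)\rangle=\sum_{j\le r}\lambda_j(x)b_j$, and set $\lambda_j=0$ for $j>r$. The nonzero terms of this sum have distinct valuations. Its sign is therefore the sign of the term with least valuation. This is (5) with
$$I_{ij}=\{y\in K:v(y)>v(b_j/b_i)\}\qquad(i,j\le r),$$
and with the other $I_{ij}$ equal to $K$.

To see that $I_{ij}$ is basic, note that its nonzero elements are those whose valuation lies in a certain upward-closed subset of $\Gamma$. Every nonempty proper upward-closed subset has the form $\{\pi_k\ge c\}$ or $\{\pi_k>c\}$. To prove this, take the infimum of its first coordinates and apply induction to the slice at that value. By (4), these two forms correspond to multiples of $O_{m+1-k}$ and $\mathfrak m_{m+1-k}$.

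Thus $\Psi$ holds in $K$. By Lemma 12, applied over $\mathbb R$, it also holds in $\mathbb R((\Gamma))$.

**If $\Psi$ holds in $\mathbb R((\Gamma))$, then (i) fails.** A witness $w$ satisfies $t(w)\le t_0$ for some integer $t_0$. By Lemma 13, for every $k$ this field satisfies the sentence "some $w\in W$ with $t(w)\le t_0$ has no cover by $k$ sets". This sentence mentions only the ordered field, so it holds in $\mathbb R$. Hence (i) fails.

**The algorithm.** We have shown that (i) and (ii) are both equivalent to the failure of $\Psi$ in $\mathbb R((\Gamma))$. For rational input, $\Psi$ has no parameters and can be computed. It can then be decided by Lemma 12.

If (ii) holds, enumerate all $C$, $D$ and all formulas for $g$ with undetermined coefficients. For each candidate, use Tarski's procedure to test whether some real coefficients make (ii) true. The search terminates, and the procedure supplies real algebraic coefficients. ∎

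## 7 Conclusion

For semialgebraic classes, informative actions account for the whole difference between noise-free and noisy learnability. Both properties are decidable, and both imply polynomial query complexity through grid search.

Our proof computes some valid exponent for each learnable class. It gives no explicit bound on that exponent, or on the running time of the decision procedure. It would be interesting to obtain such bounds, and to determine whether the optimal exponent is always rational.

## Appendix A. Missing proofs of Section 6

We write $E\langle x\rangle$ for the real closure of the ordered field $E(x)$.

### A.1 Proof of Lemma 12

The case $m=1$ is due to Cherlin and Dickmann (1983), and the general case is of Ax–Kochen–Ershov type. We include a direct back-and-forth proof.

Pass to sufficiently saturated models $K,K'$. Consider isomorphisms $\iota:E\to E'$ between real closed subfields of size at most $2^{\aleph_0}$ that preserve every $O_i$. The identity on the common archimedean subfield is one, since that subfield lies in $O_1$. By symmetry, it suffices to extend $\iota$ to $E\langle x\rangle$ for any $x\in K\setminus E$.

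Say that $z$ *fills the gap* of a convex subring $O\subseteq E$ if $z$ is above $O$ and below every positive element of $E\setminus O$.

**Case 1: no element of $E\langle x\rangle$ fills the gap of any $O_i\cap E$.** Send $x$ to an element realizing the corresponding cut over $E'$. This extends $\iota$ to an ordered field isomorphism on $E\langle x\rangle$. For each $i$, every positive element of $E\langle x\rangle$ is at most some element of $O_i\cap E$, or at least some positive element of $E\setminus O_i$. The extension therefore preserves $O_i$.

**Case 2: some $z\in E\langle x\rangle$ fills the gap of $O=O_i\cap E$.** Then $E\langle z\rangle=E\langle x\rangle$. Define the *level* of a positive element as the number of rings $O_j$ that omit it.

We claim that some $z'\in K'$ fills the gap of $\iota(O)$ and has the level of $z$. By saturation, it suffices to find an element of that level between $\iota(e)$ and $\iota(e')$, for positive $e\in O$ and $e'\in E\setminus O$. If $O=E$, the upper constraint is absent. Take $2\iota(e)$ if $z$ has the level of $e$, and $\iota(e')/2$ if it has the level of $e'$. Otherwise, any positive element of the right level works. Extend $\iota$ by $z\mapsto z'$.

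To check that this preserves each $O_j$, let $\ell(y)$ be the order of magnitude of $y>0$. This is its class modulo factors lying between $1/k$ and $k$ for some integer $k$, written additively. Membership of $y$ in a convex subring depends only on the sign and archimedean class of $\ell(y)$.

Let $G=\ell(E_{>0})$, let $\Delta\subseteq G$ be the convex subgroup given by the units of $O$, and put $\zeta=\ell(z)$. Then $\zeta$ is above $\Delta$ and below the rest of the positive part of $G$. Hence every positive $y\in E\langle z\rangle$ has
$$\ell(y)=\ell(e)+q\zeta\qquad\text{for some }e\in E_{>0},\ q\in\mathbb Q.$$
If $q=0$ or $\ell(e)\notin\Delta$, then $y\in O_j$ exactly when $e\in O_j$. Otherwise $q\zeta$ dominates, and $y\in O_j$ exactly when $q<0$ or $z\in O_j$. The same description holds over $E'$, so $O_j$ is preserved.

Completeness follows by taking the real algebraic numbers as the common subfield. A complete, recursively axiomatized theory is decidable by proof search. ∎

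### A.2 Proof of Lemma 13

We first show that, in a totally ordered $K$-vector space, any finite set of positive vectors lies in a cone generated by linearly independent positive vectors. This is a vector-space analogue of a result of Elliott (1979).

Consider the shortest lists of positive vectors whose cone contains the given set. Suppose all of them are linearly dependent, and choose one with a linear relation of smallest support. After rescaling, the relation reads
$$\sum_{i\in I}e_i=\sum_{j\in J}e_j,$$
where $I$ and $J$ are disjoint. Both are nonempty by positivity. Pick $i\in I$ and $j\in J$, and assume by symmetry that $e_i\le e_j$. Replacing $e_j$ by $e_j-e_i$ can only enlarge the cone. If the difference is zero, we obtain a shorter list. Otherwise we obtain a relation of smaller support. Both are contradictions.

Now let $s$ be an obstruction. Applying (O1) to pairs $x,cx$ and triples $x,y,x+y$ shows that $Z=s^{-1}(0)$ is a subspace, and that $s$ makes $K^N/Z$ a totally ordered vector space.

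Take any finite $Y\subseteq K^N$. Up to sign, its nonzero classes modulo $Z$ lie in a cone generated by independent positive classes $e_1,\dots,e_r$. Apply (O1) to representatives of these classes together with a basis of $Z$, which is at most $N$ vectors in all. We obtain $\theta\in X_w(K)$ such that $\langle\cdot,\phi(\theta)\rangle$ vanishes on $Z$ and is positive on each $e_i$. Its sign therefore agrees with $s$ on all of $Y$.

Given a finite $H\subseteq\mathcal A(K)$, take $Y$ to be the set of all $c_l(w,a)$ with $a\in H$. By (O2), the resulting $\theta$ lies in no $R_{w,a}$ with $a\in H$. ∎

### A.3 Proof of Lemma 14

All fields below are real closed extensions of $\mathbb R$. Let $w\in W(K)$ and $t=t(w)$. Call a $K$-semialgebraic set $Y\subseteq K^p$ *small* (at $w$) if some $K$-semialgebraic map covers it at resolution $t^{-C}$ for some $C\in\mathbb N$. Otherwise call it *wide*.

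A *format* consists of $C$, $D$ and a formula for the covering map with undetermined coefficients. Being small with a given format is a first-order condition on $w$ and the parameters of $Y$. Thus smallness is a disjunction of first-order conditions, and wideness is a conjunction of them. Neither changes when $K$ is extended.

**Lemma 15 (Small sets).**

1. *Each $R_{w,a}$ with $a\in\mathcal A(K)$ is small. Semialgebraic subsets and finite unions of small sets are small.*
2. *Let $w(z)$ and $Y_z$ be $K$-semialgebraic families indexed by $z\in Z$. Suppose $Y_z$ is small at $w(z)$ for every $z\in Z(K')$ and every $K'\supseteq K$. Then there are $C$, $D$ and a single $K$-semialgebraic $g:Z\times[0,1]^D\to\mathcal A$ such that $g(z,\cdot)$ covers $Y_z$ at resolution $t(w(z))^{-C}$ for all $z\in Z$.*
3. *Let $Y$ be wide, let $h:K^p\to[0,1]$ be $K$-semialgebraic, and let $k\in\mathbb N$. For some $z\in[0,1]$ in some extension of $K$, the following set is wide:*
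$$Y_{k,z}=\{\theta\in Y:|h(\theta)-z|\le t^{-k}\}.$$

**Proof.** For item 1, a constant map covers $R_{w,a}$, and the claim about subsets is immediate. To cover a union of two sets, add a new first coordinate. Use one map when it is below $1/2$ and the other map otherwise. This works with exponent $\max(C_1,C_2,2)$, since $t\ge2$.

For item 2, the compactness theorem shows that finitely many formats suffice for all $z$. Partition $Z$ according to the first format that works, and choose its coefficients semialgebraically in $z$. Take the largest $C$ and $D$ among these formats.

For item 3, suppose every $Y_{k,z}$ is small. Item 2 gives a map $g(z,z')$ and an exponent $C$. Each $\theta\in Y$ belongs to $Y_{k,z}$ throughout an interval of values $z\in[0,1]$ of length $t^{-k}$. Hence $g$, viewed as a map of $(z,z')$, covers $Y$ at resolution $t^{-\max(k,C)}$. This contradicts wideness. ∎

A *wide type* over $K$ is an ultrafilter of $K$-semialgebraic subsets of $K^p$ that contains $X_w$ and contains no small set. Small sets form an ideal, so every nonempty downward directed family of wide subsets of $X_w$ extends to a wide type. In particular, a wide type extends to a wide type over any larger field. The union of a chain of wide types is again a wide type.

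**Proof of Lemma 14.** Since (ii) fails, item 2 of Lemma 15, with $K=\mathbb R$ and $Z=W$, gives a point $w$ in some extension for which $X_w$ is wide. Start with the field $\mathbb R\langle w\rangle$ and a wide type over it.

On this field and all its extensions, let $v$ be the valuation whose ring consists of the elements bounded by a power of $t$. These valuations are compatible with inclusion and trivial on $\mathbb R$. The field $\mathbb R\langle w\rangle$ has transcendence degree at most $m$ over $\mathbb R$, so its value group embeds in $\Gamma$ by Fact B.3.

We use two operations to extend a field $K$ together with a wide type $\mathfrak q$.

**Operation A: complete the field.** Suppose $K$ has residue field $\mathbf k$ and value group contained in $\Gamma$. Embed $K$ in $\mathbf k((\Gamma))$ by Fact B.3, and extend $\mathfrak q$ to a wide type. The new field is spherically complete and has value group $\Gamma$.

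Its valuation is again $v$. Indeed, its valuation ring is convex and contains $t$. Conversely, each element of that ring differs from an element of the old ring by less than $1$, so it is bounded by a power of $t$.

**Operation B: add a residue.** Suppose $K$ has value group $\Gamma$, and let $h:K^p\to[0,1]$ be $K$-semialgebraic. Consider the conditions "$Y_{k,z}$ is wide", for all $Y\in\mathfrak q$ and $k\in\mathbb N$. Any finitely many of them follow from a single one, obtained by intersecting the sets $Y$ and taking the largest $k$. That one is satisfiable by item 3 of Lemma 15. By compactness, some $z\in[0,1]$ in an extension of $K$ satisfies them all.

We can keep the value group unchanged, in one of two ways:

- Suppose $v(z-z_0)>0$ for some $z_0\in K$. Then $Y_{k+1,z}\subseteq Y_{k,z_0}$ for all $Y$ and $k$. We replace $z$ by $z_0$.
- Otherwise, the residue of $z$ is outside the residue field of $K$. That field is real closed and the larger residue field is ordered, so the residue of $z$ is transcendental. Thus $v(\sum_ic_iz^i)=\min_iv(c_i)$ for $c_i\in K$. Since $\Gamma$ is divisible, $K\langle z\rangle$ has value group $\Gamma$.

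In both cases, extend the directed family $\{Y_{k,z}\}$ to a wide type over $K\langle z\rangle$. This type extends $\mathfrak q$, and every realization $\theta$ of it satisfies $v(h(\theta)-z)>0$.

**Iteration.** Apply Operation A to obtain $(K_0,\mathfrak q_0)$. Given $(K_\alpha,\mathfrak q_\alpha)$, apply Operation B to every $K_\alpha$-semialgebraic $h$, in some well-order, and then apply Operation A. Call the result $(K_{\alpha+1},\mathfrak q_{\alpha+1})$. Take unions at all limit stages.

Let $(K,\mathfrak q)$ be the union over all countable ordinals $\alpha$. Let $\theta$ realize $\mathfrak q$, and put $L=K\langle\theta\rangle$. We verify the three properties.

1. Each $R_{w,a}$ with $a\in\mathcal A(K)$ is small, so it does not contain $\theta$.
2. The value group is $\Gamma$ at every stage. Every subset of $\Gamma$ has a countable cofinal subset, by induction on $m$, so it suffices to consider countable nests of balls. The centers of such a nest lie in one $K_{\alpha+1}$. That field is spherically complete, so the nest has a common point.
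3. Let $y\in L$ satisfy $0\le y\le t^k$. Every element of $L$ is the value at $\theta$ of a $K$-semialgebraic function. So $y/t^k=h(\theta)$, where we may truncate $h$ to $[0,1]$. The function $h$ is defined over some $K_\alpha$, and Operation B supplied $z\in K$ with $v(h(\theta)-z)>0$. Hence $y$ has the same residue as $t^kz\in K$. ∎

## Appendix B. Useful facts

**Fact B.1 (Semialgebraic geometry; Bochnak et al., 1998; van den Dries, 1998).**

- Real closed fields admit effective quantifier elimination. An ordered-field sentence with parameters in a real closed field has the same truth value in every real closed extension.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- The finite members of a semialgebraic family have bounded size.
- A semialgebraic set has dimension at least $e\ge0$ exactly when some coordinate projection of it to $\mathbb R^e$ has nonempty interior. This is a first-order condition.
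- If a semialgebraic function on $V$ has infinitely many fibers of dimension $e\ge0$, then $\dim V>e$.

**Fact B.2 (Nets; Goldberg and Jerrum, 1995; Blumer et al., 1989).** A semialgebraic family of subsets of $\mathcal A$ has finite VC dimension. Consequently, for every $\eta>0$ there is $k$ with the following property. For every Borel probability measure $\mu$ on $\mathcal A$, some set of at most $k$ points meets all members of the family that have measure at least $\eta$.

A convex subring of an ordered field is a valuation ring, and we call its valuation *convex*. A valued field is *spherically complete* if every nest of balls $\{y:v(y-c)\ge\beta\}$ has a common point.

**Fact B.3 (Hahn fields; Kaplansky, 1942; Aschenbrenner et al., 2017, Chapters 2–3).** Let $K$ be real closed, with a convex valuation, residue field $\mathbf k$ and value group $G$.

- The field $\mathbf k$ is real closed and $G$ is divisible.
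- For every divisible ordered group $\Gamma\supseteq G$, the Hahn field $\mathbf k((\Gamma))$ is real closed and spherically complete, and its valuation is convex. The field $K$ embeds in it, preserving values and residues.
- If $K\supseteq\mathbb R$ has transcendence degree at most $m$ over $\mathbb R$, then $G$ has rational rank at most $m$ and embeds in the lexicographically ordered group $\mathbb R^m$.

**Fact B.4 (Separated bases; Baur, 1982; Haskell et al., 2008, Chapter 12).** Let $K$ be spherically complete and let $L$ be a valued field extension of $K$. Every finite-dimensional $K$-subspace of $L$ has a basis $b_1,\dots,b_r$ such that $v(\sum_jy_jb_j)=\min_jv(y_jb_j)$ for all $y_1,\dots,y_r\in K$.
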